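\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Certifying non-i.i.d.\ quantum states without exponential moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spot-checking protocols measure a random fraction of the states emitted by a source in order to certify the others. Navarro and Zambrano gave a confidence interval for this task that holds for arbitrary history-dependent sources. Their proof invokes Freedman's inequality, which is in turn proved by bounding exponential moments and tuning a parameter. Here, we give a short, self-contained proof of their theorem, with the same hypotheses and constants. We follow the conditional probability that the certificate fails, write its entropy as a telescoping sum, and apply the Cauchy--Schwarz inequality once. The result is a quadratic inequality whose larger root is exactly the confidence radius. The same step replaces the Azuma--Hoeffding and Chernoff bounds in their analysis, so that their results on verification, sample complexity, and classical shadows also follow without any imported concentration inequality.
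\end{abstract}

\maketitle

\section{Introduction}

A quantum system that has been measured is usually lost to the task for which it was prepared. Spot checking therefore tests a random fraction of the systems and draws a conclusion about the rest. If the source drifts or has memory, this conclusion cannot rely on independent and identically distributed (i.i.d.) preparations. Navarro and Zambrano obtained a confidence interval for the average value of an observable over the untested systems that is valid for every history-dependent source \cite[Theorem~4]{NZ}. This certification theorem is their main result, and their spot-checking guarantees for Pauli measurements and classical shadows follow from it.

In this work, we prove the theorem at full strength using only conditional expectations, Taylor's formula, and the Cauchy--Schwarz inequality. The complete argument consists of Lemma~\ref{lem} and the proof of Theorem~\ref{thm:cert}.

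The original proof writes the estimation error as a martingale and leaves its concentration to Freedman's inequality \cite{Freedman}. The standard proofs of that inequality, including the short ones, go through exponential moments \cite{RS,Keevash}. To reach the radius of Ref.~\cite{NZ} in this way, one introduces a parameter $\lambda$ and majorizes the series of $e^{\lambda x}$ by a geometric series. One then re-exponentiates the one-round bound, iterates it, applies Markov's inequality, chooses $\lambda$, and inverts the resulting tail bound. Estimation factors \cite{ZSK}, which give different and asymptotically tight intervals for sequential spot checking, also apply Markov's inequality to an exponential with a tunable power.

Our proof belongs to another tradition, in which one conditions on the unlikely event and estimates the relative entropy that this costs. The idea is due to Csisz\'ar \cite{Csiszar} and Marton \cite{Marton}; see Ref.~\cite{Balsubramani} for a recent treatment of martingale bounds that combines it with exponential tilting. The closest antecedent of our lemma is the work of Bolley and Villani \cite{BV}, who combined Taylor's formula with Cauchy--Schwarz to prove weighted Pinsker inequalities for a pair of measures. We apply their device to all rounds at once. Telescoping the entropy along a martingale is also known, and the unweighted case of the lemma is a bound on martingale variation of the kind proved by Neyman \cite{Neyman}. The weights $2/3$ and $1/3$ that arise also appear in an exponential inequality of Delyon \cite{Delyon}.

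What we add is the observation that this estimate closes on itself. Conditioning on a failure of probability at least $\delta/2$ shifts the mean of each round. A single quantity $m$ bounds both the total shift of the means and, up to the increment bound $R$, the total shift of the second moments. If the unshifted second moments are at most $v$ in each of $N$ rounds, Cauchy--Schwarz gives
\begin{align}
m^2\le 2\ln(2/\delta)\,(Nv+Rm/3).
\end{align}
The larger root of this quadratic is the radius of Ref.~\cite{NZ}. Thus no series has to be estimated and no parameter has to be chosen. The bounds themselves are known, and our contribution is the derivation.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:bounds} proves the lemma and the verification and certification theorems. Section~\ref{sec:protocols} recovers the guarantees for Pauli measurements and classical shadows, and Section~\ref{sec:conclusions} concludes.

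\section{Non-i.i.d.\ source model and estimator}\label{sec:model}

We work in the model of Ref.~\cite{NZ}. The experiment has $N$ rounds and is described by a probability space with a filtration $\F_0\subseteq\dots\subseteq\F_N=\F$. Here $\F_t$ is the classical history through round $t$, including any side information. The finite-dimensional state $\rho_t$ emitted in round $t$ is $\F_{t-1}$-measurable and otherwise arbitrary. For a Hermitian observable $W$, we write
\begin{align}
\omega_t=\tr(W\rho_t).
\end{align}

The trusted measurement is a POVM $\{E_k\}$ with finitely many outcomes. Outcome $k$ is assigned a score $X(k)\in[a,b]$, chosen so that every state $\rho$ satisfies
\begin{align}\label{eq:unbiased}
\sum_k \tr(\rho E_k)X(k)=\tr(W\rho).
\end{align}
The second moment of the score is $\tr(\rho Q)$, where
\begin{align}
Q=\sum_k X(k)^2E_k.
\end{align}
If round $t$ is measured, its outcome is $k_t$ and its score is $X_t=X(k_t)$.

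In \emph{verification}, all rounds are measured, and $\Pr(k_t=k\mid\F_{t-1})=\tr(\rho_tE_k)$. In \emph{certification}, a private coin $c_t$ makes round $t$ either a test round ($c_t=1$) or a use round ($c_t=0$), and only test rounds are measured. With $p\in(0,1)$ and $q=1-p$,
\begin{equation}\label{eq:law}
\begin{aligned}
\Pr(c_t=0\mid\F_{t-1})&=q,\\
\Pr(c_t=1,\,k_t=k\mid\F_{t-1})&=p\tr(\rho_tE_k).
\end{aligned}
\end{equation}
The coin and the outcome are recorded in $\F_t$. The sets of test and use rounds are denoted by $S_T$ and $S_U$. Throughout, $\delta\in(0,1)$, $\epsilon>0$, and $\|\cdot\|_\infty$ is the operator norm.

\section{Confidence bounds}\label{sec:bounds}

Let $A$ be an event of positive probability, to be thought of as a failure of the protocol. Post-selecting on $A$ reweights the history through round $t$ by the factor
\begin{align}
f_t=\frac{\Pr(A\mid\F_t)}{\Pr(A)}.
\end{align}
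These factors are bounded and nonnegative, with $\E[f_t]=1$ and $\E[f_t\mid\F_{t-1}]=f_{t-1}$. We write $\Delta_t=f_t-f_{t-1}$.

If $U$ is bounded and $\F_t$-measurable, its post-selected mean is $\E[U\mid A]=\E[f_tU]$. Likewise, the post-selected mean of $\E[U\mid\F_{t-1}]$ is $\E[f_{t-1}U]$. Subtracting gives
\begin{align}\label{eq:shift}
\E\big[\,U-\E[U\mid\F_{t-1}]\;\big|\;A\,\big]=\E[\Delta_tU].
\end{align}
The following lemma limits the total size of these shifts.

\begin{lemma}[Post-selection]\label{lem}
For any bounded random variables $U_1,\dots,U_N$,
\begin{align}\label{eq:lemma}
&\Big(\sum_{t=1}^N\E|\Delta_tU_t|\Big)^2\nonumber\\
&\qquad\le 2\ln\frac1{\Pr(A)}\,\sum_{t=1}^N\E\Big[\Big(f_{t-1}+\frac{\Delta_t}{3}\Big)U_t^2\Big].
\end{align}
\end{lemma}

\begin{proof}
For $x>0$ and $y\ge0$, Taylor's formula for $y\ln y$ about $x$ reads
\begin{align}\label{eq:taylor}
y\ln y-y\ln x-(y-x)=\int_0^1\frac{(1-s)(y-x)^2}{x+s(y-x)}\,ds,
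\end{align}
where $0\ln0=0$. Regard $s$ as a random variable, independent of the experiment, with density $2(1-s)$ on $(0,1)$ and hence with mean $1/3$. Put $w_t=f_{t-1}+s\Delta_t$, which is positive wherever $f_{t-1}>0$. Wherever $f_{t-1}=0$, also $f_t=0$ almost surely, and we read all terms of round $t$ as zero.

Take $x=f_{t-1}$ and $y=f_t$ in Eq.~\eqref{eq:taylor} and average. We have $\E[\Delta_t]=0$, and conditioning on $\F_{t-1}$ gives $\E[f_t\ln f_{t-1}]=\E[f_{t-1}\ln f_{t-1}]$, which is finite. Therefore
\begin{align}
\tfrac12\,\E[\Delta_t^2/w_t]=\E[f_t\ln f_t]-\E[f_{t-1}\ln f_{t-1}].
\end{align}
The sum over $t$ telescopes. Since $f_N$ equals $1/\Pr(A)$ on $A$ and vanishes elsewhere, and $\E[f_0\ln f_0]\ge\E[f_0-1]=0$, we get
\begin{align}
\sum_t\E[\Delta_t^2/w_t]\le2\ln\frac1{\Pr(A)}.
\end{align}
By the Cauchy--Schwarz inequality,
\begin{align}
\Big(\sum_t\E|\Delta_tU_t|\Big)^2\le\sum_t\E[\Delta_t^2/w_t]\;\sum_t\E[w_tU_t^2].
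\end{align}
Averaging over $s$ in the last factor replaces $w_t$ by $f_{t-1}+\Delta_t/3$, which proves Eq.~\eqref{eq:lemma}.
\end{proof}

\subsection{Quantum Verification}

The simplest choice, $U_t=1$, gives the verification bound of Ref.~\cite[Theorem~3]{NZ}, obtained there from the Azuma--Hoeffding inequality. It is not needed for certification.

\begin{theorem}[Verification]\label{thm:ver}
Suppose that all rounds are measured and that
\begin{align}\label{eq:Nver}
N\ge\frac{(b-a)^2}{2\epsilon^2}\ln\frac2\delta.
\end{align}
Then $\big|\frac1N\sum_t(X_t-\omega_t)\big|\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Suppose that $A=\{\sum_t(X_t-\omega_t)>N\epsilon\}$ has probability at least $\delta/2$. Using Eq.~\eqref{eq:shift}, $\E[\Delta_t]=0$, and Lemma~\ref{lem} with $U_t=1$, we find
\begin{align}
N\epsilon&<\sum_t\E\Big[\Delta_t\Big(X_t-\frac{a+b}2\Big)\Big]\nonumber\\
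&\le\frac{b-a}2\sum_t\E|\Delta_t|\le\frac{b-a}2\sqrt{2N\ln\frac2\delta}.
\end{align}
This contradicts Eq.~\eqref{eq:Nver}, so $\Pr(A)<\delta/2$. Reversing signs bounds the other tail.
\end{proof}

\subsection{Quantum Certification}

We now prove the main theorem \cite[Theorem~4]{NZ}.

\begin{theorem}[Certification]\label{thm:cert}
In the certification setting, let
\begin{align}
R&\ge\max\Big\{\|W\|_\infty,\ \frac qp\max\{|a|,|b|\}\Big\},\\
v&\ge\Big\|qW^2+\frac{q^2}pQ\Big\|_\infty,
\end{align}
and define
\begin{align}\label{eq:radius}
r(\delta)=\frac R3\ln\frac2\delta+\sqrt{2Nv\ln\frac2\delta+\Big(\frac R3\ln\frac2\delta\Big)^2}.
\end{align}
With probability at least $1-\delta$, whenever $|S_U|>0$,
\begin{align}\label{eq:cert}
\Big|\frac1{|S_U|}\sum_{t\in S_U}\omega_t-\frac q{p|S_U|}\sum_{t\in S_T}X_t\Big|\le\frac{r(\delta)}{|S_U|}.
\end{align}
\end{theorem}

\begin{proof}
As in Ref.~\cite{NZ}, we use inverse-probability weights \cite{HT}. Let $V_t=\omega_t$ on use rounds and $V_t=-(q/p)X_t$ on test rounds, and put $M=\sum_tV_t$. It suffices to show that $\Pr(|M|>r(\delta))\le\delta$.

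By Eqs.~\eqref{eq:unbiased} and \eqref{eq:law}, the first two moments of $V_t$ given $\F_{t-1}$ are $q\omega_t-q\omega_t$ and $q\omega_t^2+(q^2/p)\tr(\rho_tQ)$. Since $\omega_t^2\le\tr(\rho_tW^2)$, the hypotheses give
\begin{align}\label{eq:three}
\E[V_t\mid\F_{t-1}]=0,\quad \E[V_t^2\mid\F_{t-1}]\le v,\quad |V_t|\le R.
\end{align}

Suppose that $A=\{M>r(\delta)\}$ has probability at least $\delta/2$, and set $m=\sum_t\E|\Delta_tV_t|$. By Eq.~\eqref{eq:shift},
\begin{align}\label{eq:lower}
r(\delta)<\E[M\mid A]=\sum_t\E[\Delta_tV_t]\le m.
\end{align}
On the other hand, $\E[f_{t-1}V_t^2]\le v\,\E[f_{t-1}]=v$ and $\Delta_tV_t^2\le R|\Delta_tV_t|$. Lemma~\ref{lem} with $U_t=V_t$ thus yields
\begin{align}\label{eq:quadratic}
m^2\le2\ln(2/\delta)\,(Nv+Rm/3).
\end{align}
The larger root of this quadratic is $r(\delta)$, so $m\le r(\delta)$, contradicting Eq.~\eqref{eq:lower}. Hence $\Pr(M>r(\delta))<\delta/2$. The variables $-V_t$ also satisfy Eq.~\eqref{eq:three}, which bounds the other tail.
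\end{proof}

The same lemma gives the sample complexity of Ref.~\cite[Corollary~1]{NZ} without a separate Chernoff bound.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:cert}, suppose that
\begin{align}\label{eq:budget}
N\ge\frac8q\ln\frac2\delta,\qquad N\ge\Big(\frac{8v}{q^2\epsilon^2}+\frac{4R}{3q\epsilon}\Big)\ln\frac4\delta.
\end{align}
With probability at least $1-\delta$, the set $S_U$ is nonempty and the left-hand side of Eq.~\eqref{eq:cert} is at most $\epsilon$.
\end{corollary}

\begin{proof}
Let $A=\{|S_U|<qN/2\}$ and $U_t=1-c_t$. If $\Pr(A)>0$, Eq.~\eqref{eq:shift} shows that $y=-\sum_t\E[\Delta_tU_t]$ exceeds $qN/2$. Since $U_t^2=U_t$ and $\E[f_{t-1}U_t]=q$, Lemma~\ref{lem} gives
\begin{align}
y^2\le2\Big(qN-\frac y3\Big)\ln\frac1{\Pr(A)}\le2qN\ln\frac1{\Pr(A)}.
\end{align}
Thus $\Pr(A)\le e^{-qN/8}\le\delta/2$.

For $x=\epsilon qN/2$, the second condition in Eq.~\eqref{eq:budget} reads $x^2\ge2\ln(4/\delta)(Nv+Rx/3)$, so $x\ge r(\delta/2)$. Apply Theorem~\ref{thm:cert} with $\delta/2$. Outside an event of probability at most $\delta$, we have $|S_U|\ge qN/2$ and an error of at most $x/|S_U|\le\epsilon$.
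\end{proof}

\section{Observable estimation protocols}\label{sec:protocols}

For completeness, we recover the two applications in Ref.~\cite{NZ}. The reductions are those of that work, except that a scalar variance bound takes the place of the operator Jensen inequality.

\subsection{Importance-sampled Pauli estimation}

Let $W=\sum_P\alpha_PP\neq0$ be a real combination of nonidentity Pauli strings. On a measured round, draw $P$ with probability $|\alpha_P|/\|\alpha\|_1$, measure it, and multiply the outcome $\pm1$ by $\|\alpha\|_1\operatorname{sgn}(\alpha_P)$. This score satisfies Eq.~\eqref{eq:unbiased} and has constant modulus $\|\alpha\|_1$, so $Q=\|\alpha\|_1^2I$. Theorem~\ref{thm:ver} then applies with $b-a=2\|\alpha\|_1$, and Theorem~\ref{thm:cert} applies with
\begin{align}
R&=\max\Big\{\|W\|_\infty,\frac qp\|\alpha\|_1\Big\},\\
v&=q\|W\|_\infty^2+\frac{q^2}p\|\alpha\|_1^2.
\end{align}

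\subsection{Spot-checking classical shadows}

A classical-shadow measurement \cite{HKP} assigns to each outcome a Hermitian snapshot $\hat\rho_k$ such that $\sum_k\tr(\rho E_k)\hat\rho_k=\rho$ for every state. Fix observables $O_j=\alpha_jI+W_j$, $j=1,\dots,L$, independently of the data, with the $W_j$ traceless and not all zero. Their scores are $X_j(k)=\tr(W_j\hat\rho_k)$, and their largest squared shadow norm is
\begin{align}
S^2=\max_j\sup_\rho\sum_k\tr(\rho E_k)X_j(k)^2.
\end{align}
Let $Y_j(k)$ be $X_j(k)$ clipped to $[-T,T]$. For $|S_U|>0$, the target and its estimate are
\begin{align}
\bar o_j&=\alpha_j+\frac1{|S_U|}\sum_{t\in S_U}\tr(W_j\rho_t),\\
\hat o_j&=\alpha_j+\frac q{p|S_U|}\sum_{t\in S_T}Y_j(k_t).
\end{align}
The next statement is Ref.~\cite[Theorem~5]{NZ}.

\begin{theorem}[Spot-checking classical shadows]
Take $T=5S^2/(4\epsilon)$, and define $r$ by Eq.~\eqref{eq:radius} with $R=T\max\{1,q/p\}$ and $v=qS^2/p$. With probability at least $1-\delta$, whenever $|S_U|>0$,
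\begin{align}
\max_j|\bar o_j-\hat o_j|\le\frac\epsilon5+\frac{r(\delta/L)}{|S_U|}.
\end{align}
\end{theorem}

\begin{proof}
Fix $j$ and put $\mu_t=\sum_k\tr(\rho_tE_k)Y_j(k)$. Then $|\mu_t|\le T$ and
\begin{align}
\mu_t^2\le\sum_k\tr(\rho_tE_k)Y_j(k)^2\le S^2.
\end{align}
Let $V_t=\mu_t$ on use rounds and $V_t=-(q/p)Y_j(k_t)$ on test rounds. Since $q+q^2/p=q/p$, these variables satisfy Eq.~\eqref{eq:three}. The rest of the proof of Theorem~\ref{thm:cert} used nothing else, so $|\sum_tV_t|\le r(\delta/L)$ except with probability $\delta/L$.

Expanding $(|X_j|-2T)^2\ge0$ shows that $|X_j-Y_j|\le X_j^2/(4T)$. Consequently,
\begin{align}
|\tr(W_j\rho_t)-\mu_t|\le\frac{S^2}{4T}=\frac\epsilon5,
\end{align}
and $|\bar o_j-\hat o_j|\le\epsilon/5+|\sum_tV_t|/|S_U|$. A union bound over $j$ finishes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have proved the certification theorem of Navarro and Zambrano from a telescoping identity and one application of Cauchy--Schwarz. Each part of the radius can be read off from the argument. The factor $\ln(2/\delta)$ bounds the entropy cost of post-selecting on a failure, $Nv$ bounds the second moments before that reweighting, and $Rm$ bounds their change under it. The constant $1/3$ is the mean of the weight in Taylor's remainder.

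The three concentration inequalities imported in Ref.~\cite{NZ} are replaced by three choices in one lemma: $U_t=1$ for verification, $U_t=V_t$ for certification, and $U_t=1-c_t$ for the number of use rounds. The intervals are unchanged, as are the physical assumptions of a trusted measurement and private random choices.

\begin{thebibliography}{99}

\bibitem{NZ} M.~Navarro and L.~Zambrano, Certifying quantum states without independence assumptions, arXiv:2606.31913 (2026).

\bibitem{Freedman} D.~A.~Freedman, On tail probabilities for martingales, Ann. Probab. \textbf{3}, 100 (1975).

\bibitem{RS} M.~Raginsky and I.~Sason, Concentration of measure inequalities in information theory, communications and coding, arXiv:1212.4663 (2012).

\bibitem{Keevash} P.~Keevash, A short proof of the existence of designs, arXiv:2411.18291 (2024), Sec.~8.

\bibitem{ZSK} Y.~Zhang, A.~Seshadri, and E.~Knill, An efficient method for spot-checking quantum properties with sequential trials, arXiv:2602.08114 (2026).

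\bibitem{Csiszar} I.~Csisz\'ar, Sanov property, generalized $I$-projection and a conditional limit theorem, Ann. Probab. \textbf{12}, 768 (1984).

\bibitem{Marton} K.~Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inf. Theory \textbf{32}, 445 (1986).

\bibitem{Balsubramani} A.~Balsubramani, Information on trajectories: martingales and random times, arXiv:2608.20337 (2026).

\bibitem{BV} F.~Bolley and C.~Villani, Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities, Ann. Fac. Sci. Toulouse Math. (6) \textbf{14}, 331 (2005).

\bibitem{Neyman} A.~Neyman, The maximal variation of martingales of probabilities and repeated games with incomplete information, arXiv:1208.3164 (2012).

\bibitem{Delyon} B.~Delyon, Exponential inequalities for sums of weakly dependent variables, Electron. J. Probab. \textbf{14}, 752 (2009).

\bibitem{HT} D.~G.~Horvitz and D.~J.~Thompson, A generalization of sampling without replacement from a finite universe, J. Am. Stat. Assoc. \textbf{47}, 663 (1952).

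\bibitem{HKP} H.-Y.~Huang, R.~Kueng, and J.~Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).

\end{thebibliography}

\end{document}
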